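# A Short Proof of Van Loan's Error Bounds for the Method of Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Loan used the generalized singular value decomposition to bound the errors of the weighting method for equality constrained least squares, together with those of its extrapolated and iterated versions. We prove these exact-arithmetic bounds without the decomposition, under the same rank assumptions and with the same constants. The main tools are one matrix identity and one use of the Cauchy-Schwarz inequality.

## 1. Introduction

Let $A\in R^{m\times n}$ ($m\ge n$), $B\in R^{p\times n}$ ($1\le p\le n$), $b\in R^m$ and $d\in R^p$ be given, with $\operatorname{rank}(B)=p$ and $N(A)\cap N(B)=\{0\}$. Then

$$\text{(LSE)}\qquad \min_{Bx=d}\|Ax-b\|$$

has exactly one solution $x_{LSE}$. (All norms are 2-norms.) The method of weighting approximates it by the minimizer $x(\mu)$ of

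$$\|Ax-b\|^2+\mu^2\|Bx-d\|^2,\qquad \mu>0. \tag{1.1}$$

Very large weights cause numerical trouble, so Van Loan [11] proposed improving $x(\mu)$ by extrapolation or by iteration. His main estimate [11, Theorem 4.1] bounds the error and both residuals for every entry of the extrapolation table, including $x(\mu)$ itself. It involves three numbers.

- $\sigma_n>0$ is the smallest singular value of $\begin{bmatrix}A\\B\end{bmatrix}$.
- $\mu_1$ is the largest generalized singular value of $(A,B)$, that is, the largest $s\ge0$ for which $A^TA-s^2B^TB$ is singular [10].
- $\Delta=(\|r_{LSE}\|^2-\|r_{LS}\|^2)^{1/2}$. Here $r_{LSE}=b-Ax_{LSE}$, $r_{LS}=b-Ax_{LS}$, and $x_{LS}$ is any unconstrained minimizer of $\|Ax-b\|$.

The proof in [11] builds the generalized singular value decomposition (GSVD) from the C-S decomposition and expands the solutions and residuals in the resulting bases. It then follows each coefficient through the table, by an induction that is described there as messy and is omitted. We know of no other proof of the extrapolation bounds. The iteration was studied further in [12] and [1], and other analyses of $x(\mu)$ are given by Lawson and Hanson [7, Chapter 22] and Stewart [9].

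The proof below uses no coordinates. Every error in question is obtained by applying a product of matrices $T(\omega)$ to one fixed vector, so it is enough to estimate a single factor.

The ingredients have precedents in neighboring subjects. Van Loan's iteration is a form of the method of multipliers [5, 8], also called the iterated penalty method. The subspace $S$ and the matrix $T(\omega)$ of Section 2, and energy estimates on $S$, are standard in its analysis; see Brenner and Scott [2, Chapter 13] and Farrell, Neilan, Parker and Scott [3, Sections 3-4]. Extrapolation in a penalty parameter was studied by King [6]. Our product formula (3.2) is the counterpart of the known equivalence between extrapolated and nonstationary iterated Tikhonov regularization; see Hämarik, Palm and Raus [4]. Our contribution is to combine these ideas into a short and complete proof with Van Loan's exact constants.

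Section 2 estimates the products. Sections 3 and 4 apply the estimate to extrapolation and to iterative improvement. Section 5, on which none of the bounds depends, recovers the GSVD error expansions of [11].

## 2. A Direct Analysis of $x(\mu)$

For $\omega>0$ the matrix $M(\omega)=A^TA+\omega^2B^TB$ is positive definite. Put

$$T(\omega)=M(\omega)^{-1}A^TA,\qquad \theta(\omega)=\frac{\mu_1^2}{\mu_1^2+\omega^2},\qquad h=x_{LS}-x_{LSE}.$$

Since $A^Tb=A^TAx_{LS}$ and $d=Bx_{LSE}$, the normal equations of (1.1) read $M(\mu)x(\mu)=A^TAx_{LS}+\mu^2B^TBx_{LSE}$. Subtracting $M(\mu)x_{LSE}$ gives

$$x(\mu)-x_{LSE}=T(\mu)h. \tag{2.1}$$

Two weights are related by $(\nu^2-\omega^2)A^TA=\nu^2M(\omega)-\omega^2M(\nu)$. Multiplying by $M(\nu)^{-1}$ on the left and by $M(\omega)^{-1}A^TA$ on the right, we obtain

$$(\nu^2-\omega^2)\,T(\nu)T(\omega)=\nu^2T(\nu)-\omega^2T(\omega). \tag{2.2}$$

Interchanging $\nu$ and $\omega$ shows that the matrices $T(\omega)$ commute with one another. Multiplying instead by $AM(\nu)^{-1}$ and $M(\omega)^{-1}A^T$ gives the same identity for $H(\omega)=AM(\omega)^{-1}A^T$, so these matrices also commute with one another.

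Because $A^Tr_{LS}=0$, every $e\in R^n$ satisfies

$$\|b-A(x_{LSE}+e)\|^2=\|r_{LS}\|^2+\|Ah-Ae\|^2. \tag{2.3}$$

Setting $e=0$ gives $\|Ah\|=\Delta$. Moreover, $e=0$ minimizes (2.3) over $N(B)$, so $h$ lies in the subspace

$$S=\{y\in R^n:\ v^TA^TAy=0\ \text{ for all } v\in N(B)\}.$$

**Lemma 2.1**

*If $y\in S$, then $\|Ay\|\le\mu_1\|By\|$.*

**Proof**

A vector $y\in S\cap N(B)$ has $Ay=0$ (take $v=y$) and is therefore zero. As $S$ is defined by $\dim N(B)$ linear equations, $R^n=S\oplus N(B)$. Let the ratio $\|Ay\|/\|By\|$ attain its maximum $s$ over the unit sphere of $S$ at $w$. The vector $(A^TA-s^2B^TB)w$ is orthogonal to $S$ by stationarity, and to $N(B)$ because $w\in S$. Hence it is zero, and $s\le\mu_1$. □

**Theorem 2.2**

*Let $\omega_0,\dots,\omega_k$ be any positive weights, $k\ge0$, and set*

$$x=x_{LSE}+T(\omega_k)\cdots T(\omega_0)h,\qquad \varepsilon=\frac{\Delta}{2\omega_k}\prod_{\ell=0}^{k-1}\theta(\omega_\ell).$$

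*Then*

(a) $\ \|x-x_{LSE}\|\le\varepsilon\sqrt{1+\mu_1^2}\,/\sigma_n$,

(b) $\ \|d-Bx\|\le\varepsilon$,

(c) $\ 0\le\|r_{LSE}\|-\|b-Ax\|\le\mu_1\varepsilon$.

**Proof**

Let $y\in S$ and $z=T(\omega)y$, so that $A^TAz+\omega^2B^TBz=A^TAy$. Taking the inner product with $v\in N(B)$ shows that $z\in S$. Taking it with $z$ gives

$$\|Az\|^2+\omega^2\|Bz\|^2\le\|Az\|\,\|Ay\|. \tag{2.4}$$

Suppose $Az\neq0$. By Lemma 2.1, $\mu_1>0$ and the left side of (2.4) is at least $\|Az\|^2/\theta(\omega)$. It is also at least $2\omega\|Az\|\,\|Bz\|$. Therefore

$$\|Az\|\le\theta(\omega)\|Ay\|,\qquad \|Bz\|\le\frac{\|Ay\|}{2\omega}. \tag{2.5}$$

If $Az=0$, then $Bz=0$ by (2.4), and (2.5) still holds.

Let $e=x-x_{LSE}$. Start from $h\in S$, with $\|Ah\|=\Delta$. Use the first inequality in (2.5) for $\omega_0,\dots,\omega_{k-1}$ and the second for $\omega_k$. This gives $e\in S$ and $\|Be\|\le\varepsilon$, which is (b). Lemma 2.1 now gives $\|Ae\|\le\mu_1\varepsilon$. The upper bound in (c) follows by the triangle inequality, and (a) follows from $\sigma_n^2\|e\|^2\le\|Ae\|^2+\|Be\|^2$.

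For the lower bound in (c), note that $AT(\omega)=H(\omega)A$. Thus $Ae=PAh$ with $P=H(\omega_k)\cdots H(\omega_0)$. Each $H(\omega)$ is a diagonal block of the orthogonal projector onto the range of $\begin{bmatrix}A\\ \omega B\end{bmatrix}$, so it is symmetric with eigenvalues in $[0,1]$. Commuting symmetric matrices share an orthonormal eigenbasis, so $P$ is also symmetric with eigenvalues in $[0,1]$. Hence $\|Ah-Ae\|=\|(I-P)Ah\|\le\|Ah\|$, and (2.3) yields $\|b-Ax\|\le\|r_{LSE}\|$. □

By (2.1), the case $k=0$ gives the bounds for $x(\mu)$ stated in [11, Section 2].

## 3. Extrapolation in the Weight

Fix $\mu>0$ and $\gamma>1$, and let $\omega_j=\gamma^j\mu$. The Richardson table of [11] is defined by $x^{(0)}(\omega_j)=x(\omega_j)$ and

$$x^{(k)}(\omega_j)=x^{(k-1)}(\omega_j)+\frac{x^{(k-1)}(\omega_j)-x^{(k-1)}(\omega_{j-1})}{\gamma^{2k}-1},\qquad 1\le k\le j. \tag{3.1}$$

**Theorem 3.1** (Van Loan [11, Theorem 4.1])

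*For $0\le k\le j$ and $\theta=\mu_1^2/(\mu_1^2+\mu^2\gamma^{2(j-k)})$, with $\theta^0=1$,*

(a) $\ \displaystyle\|x^{(k)}(\gamma^j\mu)-x_{LSE}\|\le\frac{\Delta\sqrt{1+\mu_1^2}}{2\mu\gamma^j\sigma_n}\,\theta^k$,

(b) $\ \displaystyle\|d-Bx^{(k)}(\gamma^j\mu)\|\le\frac{\Delta}{2\mu\gamma^j}\,\theta^k$,

(c) $\ \displaystyle 0\le\|r_{LSE}\|-\|b-Ax^{(k)}(\gamma^j\mu)\|\le\frac{\mu_1\Delta}{2\mu\gamma^j}\,\theta^k$.

**Proof**

Write $T_j=T(\omega_j)$. We claim that

$$x^{(k)}(\omega_j)-x_{LSE}=T_jT_{j-1}\cdots T_{j-k}\,h. \tag{3.2}$$

For $k=0$ this is (2.1). For $k\ge1$, put $y=T_{j-1}\cdots T_{j-k+1}h$, where $y=h$ if $k=1$. By induction and commutativity, the errors of $x^{(k-1)}(\omega_j)$ and $x^{(k-1)}(\omega_{j-1})$ are $T_jy$ and $T_{j-k}y$. Since $\gamma^{2k}=\omega_j^2/\omega_{j-k}^2$, equations (3.1) and (2.2) give

$$x^{(k)}(\omega_j)-x_{LSE}=\frac{\omega_j^2T_j-\omega_{j-k}^2T_{j-k}}{\omega_j^2-\omega_{j-k}^2}\,y=T_jT_{j-k}\,y,$$

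which proves (3.2). Now apply Theorem 2.2 to the weights $\omega_{j-k},\dots,\omega_j$, noting that $\theta(\omega_\ell)\le\theta(\omega_{j-k})=\theta$ for $\ell\ge j-k$. □

## 4. Iterative Improvement With a Fixed Weight

The second procedure of [11] starts from $x(\mu,0)=x(\mu)$ and sets $x(\mu,k+1)=x(\mu,k)+z_k$, where $z_k$ minimizes

$$\|Az\|^2+\mu^2\|Bz-(d-Bx(\mu,k))\|^2 .$$

**Theorem 4.1**

*For $k\ge0$ we have $x(\mu,k)-x_{LSE}=T(\mu)^{k+1}h$. Consequently, $x=x(\mu,k)$ satisfies (a)-(c) of Theorem 2.2 with $\varepsilon=\Delta\,\theta(\mu)^k/(2\mu)$.*

**Proof**

Let $e_k=x(\mu,k)-x_{LSE}$. The normal equations for $z_k$ are $M(\mu)z_k=-\mu^2B^TBe_k$. Adding $M(\mu)e_k$ to both sides gives $M(\mu)e_{k+1}=A^TAe_k$, that is, $e_{k+1}=T(\mu)e_k$. Now use (2.1), and apply Theorem 2.2 with all weights equal to $\mu$. □

These are the bounds that follow Theorem 5.1 in [11].

## 5. The Errors in GSVD Coordinates

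The exact error formulas of [11] are stated in terms of the GSVD. To recover them, we only have to write our products in that basis.

The decomposition consists of a basis $x_1,\dots,x_n$ of $R^n$ and orthonormal systems $u_1,\dots,u_n$ and $v_1,\dots,v_p$ such that

$$Ax_i=\alpha_iu_i\ \ (i\le n),\qquad Bx_i=\beta_iv_i\ \ (i\le p),\qquad Bx_i=0\ \ (i>p).$$

Here $\alpha_i\ge0$ and $\beta_i>0$, and necessarily $\alpha_i>0$ for $i>p$.

Its existence is classical. Take $[x_1,\dots,x_n]=X=\sigma_nM(1)^{-1/2}W$, where the orthogonal matrix $W$ diagonalizes $M(1)^{-1/2}A^TAM(1)^{-1/2}$. Then $X^TA^TAX$ is diagonal, and so is $X^TB^TBX=\sigma_n^2I-X^TA^TAX$. Thus $AX$ and $BX$ have orthogonal columns. Put the $p$ nonzero columns of $BX$ first, normalize the nonzero columns of both matrices, and complete the system $u_i$.

In any such decomposition, $\det(A^TA-s^2B^TB)$ is a nonzero constant times $\prod_{i\le p}(\alpha_i^2-s^2\beta_i^2)$. Order the quotients $\mu_i=\alpha_i/\beta_i$ decreasingly. Then $\mu_1$ agrees with its definition in Section 1. Let $q$ be the number of nonzero $\mu_i$, and put $\rho_i=u_i^Tb-\mu_iv_i^Td$.

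**Theorem 5.1**

*For any positive $\omega_0,\dots,\omega_k$,*

$$T(\omega_k)\cdots T(\omega_0)h=\sum_{i=1}^q\frac{\rho_i}{\beta_i}\,\frac{\mu_i}{\mu_i^2+\omega_k^2}\left(\prod_{\ell=0}^{k-1}\frac{\mu_i^2}{\mu_i^2+\omega_\ell^2}\right)x_i .$$

**Proof**

Write $h=\sum\eta_ix_i$, so that $\alpha_i\eta_i=u_i^TAh$. For $i>p$ we have $\eta_i=0$, because $h\in S$ and $x_i\in N(B)$. For $i\le q$, the vector $u_i$ lies in the range of $A$, and the $i$-th coordinate of $x_{LSE}$ is $v_i^Td/\beta_i$. Hence $\alpha_i\eta_i=u_i^T(b-Ax_{LSE})=\rho_i$, or $\eta_i=\rho_i/(\beta_i\mu_i)$.

For $i\le p$ we have $A^TAx_i=\mu_i^2B^TBx_i$, since both sides have the same inner product with each basis vector. Therefore

$$T(\omega)x_i=\frac{\mu_i^2}{\mu_i^2+\omega^2}\,x_i,$$

which vanishes for $q<i\le p$. Applying the factors in turn gives the formula. □

With all weights equal to $\mu$, this and Theorem 4.1 give [11, Theorem 5.1]. Combined with (3.2), it gives the expansion [11, (4.3)-(4.4)], in which $(\mu\gamma)^2$ should be read as $(\mu\gamma^j)^2$.

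## 6. Conclusions

An extrapolation step and an improvement step do the same thing: each multiplies the error by one more matrix $T(\omega)$. Inequality (2.4) measures the effect of that factor. We close with three remarks.

(i) Sections 2-4 do not use $m\ge n$. They use $\operatorname{rank}(B)=p$ only to know that $B\ne0$ and that $Bx=d$ is solvable. The bounds therefore also hold for redundant but consistent constraints, provided that $B\neq0$ and $N(A)\cap N(B)=\{0\}$.

(ii) Using the first inequality in (2.5) for all $k+1$ factors gives $\|Ae\|\le\Delta\prod_{\ell=0}^k\theta(\omega_\ell)$. This quantity may replace the upper bound in Theorem 2.2(c). It is never larger than that bound, because $\theta(\omega)\le\mu_1/(2\omega)$.

(iii) Like the theorems of [11], these results concern exact arithmetic. They do not address the rounding errors caused by large weights.

## REFERENCES

1. J.L. BARLOW AND U.B. VEMULAPATI (1992), "A note on deferred correction for equality constrained least squares problems," SIAM J. Numer. Anal., 29, 249-256.

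2. S.C. BRENNER AND L.R. SCOTT (2008), *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, New York.

3. P.E. FARRELL, M. NEILAN, C. PARKER AND L.R. SCOTT (2026), "On the convergence of iterated penalty methods for structure-preserving discretizations of saddle point problems," arXiv:2605.27069.

4. U. HÄMARIK, R. PALM AND T. RAUS (2007), "Use of extrapolation in regularization methods," J. Inverse Ill-Posed Probl., 15, 277-294. See also their "Extrapolation of Tikhonov regularization method," Math. Model. Anal., 15 (2010), 55-68.

5. M.R. HESTENES (1969), "Multiplier and gradient methods," J. Optim. Theory Appl., 4, 303-320.

6. J.T. KING (1974), "New error bounds for the penalty method and extrapolation," Numer. Math., 23, 153-165.

7. C.L. LAWSON AND R.J. HANSON (1974), *Solving Least Squares Problems*, Prentice-Hall, Englewood Cliffs, NJ.

8. M.J.D. POWELL (1969), "A method for nonlinear constraints in minimization problems," in *Optimization* (R. Fletcher, ed.), Academic Press, London, 283-298.

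9. G.W. STEWART (1997), "On the weighting method for least squares problems with linear equality constraints," BIT, 37, 961-967.

10. C. VAN LOAN (1976), "Generalizing the singular value decomposition," SIAM J. Numer. Anal., 13, 76-83.

11. C. VAN LOAN (1983), "A generalized SVD analysis of some weighting methods for equality constrained least squares," in *Matrix Pencils* (B. Kågström and A. Ruhe, eds.), Lecture Notes in Mathematics 973, Springer, Berlin, 245-262.

12. C. VAN LOAN (1985), "On the method of weighting for equality-constrained least-squares problems," SIAM J. Numer. Anal., 22, 851-864.
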